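# The Critical Density of the Territorial–Gregarious Transition in Coverage with Bounded Speed and Acceleration

Claude

*Autonomous unpublished manuscript*

**Abstract—** A team of $m$ vehicles waits for a target to appear at a uniformly random point of a square of area $A$, and aims to minimize the expected time needed to reach it. Each vehicle has speed at most $1$ and acceleration at most $1/\rho$, and is allowed to stop. Earlier work inferred a transition from territorial to gregarious behavior by comparing particular policies. We prove that the optimum over all policies has such a transition, in the limit of a large team at fixed density $d=\rho^2m/A$, and that it occurs exactly at $d_c=8/(3\sqrt3)$. For $d\le d_c$, it is optimal to rest at the centers of hexagonal territories. For $d>d_c$, all policies with fixed territories are strictly suboptimal, and an optimal team must keep moving. As $d$ decreases to $d_c$, the advantage over territories vanishes like $(d-d_c)^5$, and sufficiently efficient teams are flocks. They locally form a triangular lattice that travels along one of its rows, at a speed asymptotic to $\frac3{16}(d-d_c)$.

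## I. INTRODUCTION

Surveillance and emergency-response teams spend much of their time waiting. When requests are rare, the quality of service depends on how the vehicles are deployed at the moment a request arrives. A vehicle without inertia should wait at a median of its territory [3]. A vehicle with inertia faces a choice, since by moving it gains a head start toward some targets and loses time toward others.

Enright, Savla, and Frazzoli [1] studied this question for constant-speed Dubins vehicles; see also [4], [5]. They gave a territorial policy that is efficient for sparse teams and a gregarious policy that is efficient for dense ones. They proposed that the optimal policy undergoes a phase transition, and estimated its location from the crossing of the costs of the two policies. Savla and Frazzoli [2] took up the same question for double integrators with bounded speed and acceleration. They showed that the cost ratio of resting at the medians to the optimum tends to one as the density tends to zero. They also showed that, as $m\to\infty$ in a fixed region, resting costs at least order $m^{-1/4}$ while the optimum has order $m^{-1/3}$.

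These results leave the transition itself open. The costs of two policies can cross even if neither is optimal at any positive density. To our knowledge, it has not been shown for either model that the optimal behavior changes at a definite density.

We settle this question for the double integrator of [2], which is the vehicle of [1] with the constant-speed requirement removed. Our results concern large teams at fixed density in a square, and make three contributions.

1) We find the optimal cost at every density $d\le d_c=8/(3\sqrt3)$. It is attained by a resting triangular lattice, and any sustained motion is penalized.

2) We find the best cost of fixed territories at every density, allowing arbitrary loitering motions, and show that it is strictly suboptimal for every $d>d_c$. Thus territories are optimal exactly when the corners of a hexagonal territory are far enough away for a resting vehicle to reach top speed.

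3) As $d\downarrow d_c$, we determine the leading term of the gain over territories. We also prove that policies attaining this term have a definite speed, lattice order, and locally aligned velocities.

In models such as [6], collective motion results from an alignment rule given to the agents. Here there is no such rule, and motion has no fuel cost. The flock is forced by the waiting time alone, which is the mechanism suggested in [1].

Our lower bounds combine the reachable-set approach of [1] with L. Fejes Tóth's hexagon bound for covering by equal discs [7]. Linearizing that bound cell by cell is a standard device [8], and stability versions are known [9], [10]. We need a quantitative version for discs with a small piece removed, and we prove it in full.

Section II formulates the problem, and Section III describes the reachable set. Sections IV and V give lower and upper bounds. Section VI contains the main theorems, and Section VII lists what remains open.

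## II. NOTATION AND PROBLEM FORMULATION

The environment $Q$ is a square of area $A$. We write $|S|$ for the area of a planar set or the length of a set of directions, and $x_+=\max(x,0)$. Vehicle $i$ has state $g_i=(p_i,v_i)$ and obeys

$$\dot p_i=v_i,\qquad \dot v_i=u_i,\qquad \|v_i\|\le1,\qquad \|u_i\|\le1/\rho. \tag{1}$$

Imposing $\|v_i\|\equiv1$ would give the Dubins vehicle with turning radius $\rho$. We measure length and time in units of $\rho$, so that $\rho=1$ and $d=m/A$. Vehicles may leave $Q$.

Let $L(g_i,q)$ be the minimum time to reach the point $q$, with free final velocity. As in [1], a configuration $g=(g_1,\dots,g_m)$ has cost

$$W(g)=\frac1A\int_Q\min_i L(g_i,q)\,dq .$$

A *policy* $\pi$ consists of initial states and measurable inputs satisfying (1). The long-run average of a function is $\limsup_{\tau\to\infty}\tau^{-1}\int_0^\tau(\cdot)\,ds$. We denote the long-run average of $W(g(s))$ by $W_\pi$, and set $W_{\rm opt}(m,d)=\inf_\pi W_\pi$.

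A *territorial policy* also fixes a measurable partition $V_1,\dots,V_m$ of $Q$, and vehicle $i$ serves $V_i$. Its cost is the long-run average of $A^{-1}\sum_i\int_{V_i}L(g_i(s),q)\,dq$. The loitering motions are unrestricted. The infimum of these costs is $W_{\rm ter}(m,d)\ge W_{\rm opt}(m,d)$.

From rest, a vehicle can travel in time $t$ the distance

$$r(t)=t^2/2\quad(t\le1),\qquad r(t)=t-1/2\quad(t\ge1).$$

Since it can always brake and start again,

$$L(g_i,q')\le L(g_i,q)+\|q-q'\|+2. \tag{2}$$

Let $H$ be the regular hexagon of area $1/d$ centered at the origin. Let $R$ be its circumradius, so that its inradius is $h_*R$ with $h_*=\sqrt3/2$. Let $D_t$ be the disc of radius $r(t)$ about the origin. Define

$$W_{\rm hex}(d)=d\int_H r^{-1}(\|q\|)\,dq=d\int_0^\infty|H\setminus D_t|\,dt,$$

$$T=r^{-1}(R),\qquad \varepsilon=(1-T)_+,\qquad \nu_*=\varepsilon/h_* .$$

The density $d_c=8/(3\sqrt3)\approx1.5396$ corresponds to $R=1/2$ and $T=1$. Hence $\varepsilon=0$ for $d\le d_c$. For $d>d_c$ we have $T=(d_c/d)^{1/4}$, and $\nu_*\sim\frac3{16}(d-d_c)$ as $d\downarrow d_c$.

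**Lemma 2.1:** The limit $w(d)=\lim_{m\to\infty}W_{\rm opt}(m,d)$ exists.

*Proof:* Fix a policy $\pi$ for $k$ vehicles. Pack the square for $m$ vehicles with $\lfloor\sqrt{m/k}\rfloor^2$ copies of the square for $k$ vehicles, and run a translate of $\pi$ in each. The remainder has area $O(\sqrt m)$ and lies within bounded distance of the copies. By (2), the wait there exceeds the instantaneous cost of a nearby copy by at most a constant. Thus $\limsup_m W_{\rm opt}(m,d)\le W_\pi$, and the limit equals $\inf_kW_{\rm opt}(k,d)$. ∎

## III. THE REACHABLE SET FOR THE DOUBLE INTEGRATOR

In this section $g=(p,v)$ is the state of one vehicle, and $\mathcal R_t(g)=\{q:L(g,q)\le t\}$. Suppose that the vehicle is at $q$ at time $t$. For a unit vector $e$, put $\mu=v\cdot e$. Projecting (1) on $e$ gives

$$(q-p)\cdot e\le F(t,\mu):=\int_0^t\min(\mu+s,1)\,ds=\mu t+\frac{t^2}2-\frac{(t+\mu-1)_+^2}2. \tag{3}$$

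**Lemma 3.1:** For every $q$ and every trajectory, at almost every time $s$,

$$L(g(s),q)\ge r^{-1}(\|q-p(s)\|)+\frac{d}{ds}\|q-p(s)\|.$$

*Proof:* If $p\ne q$, take $e=(q-p)/\|q-p\|$, so that the derivative equals $-\mu$. By (3),

$$0<\|q-p\|\le\int_\mu^{\mu+L}\min(y,1)\,dy\le r\big((\mu+L)_+\big),$$

which gives the claim. At almost every time at which $p=q$, both sides vanish. ∎

Without the speed limit, the positions attainable at time exactly $t$ would form the closed disc $B_t(g)$ with center $p+tv$ and radius $t^2/2$. We define the *wake*

$$N_t(g)=\Big(\bigcup_{s\le t}B_s(g)\Big)\setminus B_t(g).$$

We also define $c_t=p+\min(t,1)v$, the depth $b_t(\mu)=\frac12\big(\mu-(1-t)_+\big)_+^2$, and the *trimmed disc*

$$K_t(g)=\{q:\ (q-c_t)\cdot e\le r(t)-b_t(v\cdot e)\ \text{ for all unit vectors } e\}.$$

Note that $K_t(g)\subset c_t+D_t$.

**Lemma 3.2:** $\mathcal R_t(g)\subset K_t(g)\cup N_t(g)$.

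*Proof:* Let $q\notin N_t$ be reached at a time $s\le t$. Then $q\in B_s$, and so $q\in B_t$. Fix $e$. We claim that $(q-p)\cdot e\le F(t,\mu)$.

If $t+\mu\le1$, this follows from $q\in B_t$. Otherwise $F(t,\mu)\ge\int_\mu^1y\,dy\ge0$. Since $F(\cdot,\mu)$ is convex and vanishes at zero, $F(s,\mu)\le F(t,\mu)$, and the claim follows from (3).

Finally, $F(t,\mu)\le\mu\min(t,1)+r(t)-b_t(\mu)$. This is an equality for $t\le1$. For $t>1$ it follows from $F(t,\mu)\le F(1,\mu)+t-1$. ∎

By scaling, there is a constant $G$ such that

$$\int_0^\infty|N_t(g)|\,dt=G\|v\|^5. \tag{4}$$

**Lemma 3.3:** $0<G\le\pi/32-4/75<0.045$.

*Proof:* Take $p=0$ and $v=(1,0)$. For $t\in[1/2,1]$ the wake contains $B_{1/4}$, so $G>0$.

Comparing centers and radii shows that

$$B_s\subset B_t\quad\text{whenever } s\le t\ \text{ and }\ s+t\ge2\|v\|. \tag{5}$$

Let $0\neq q\in N_t$, and let $s$ be the last time before $t$ at which $q\in B_s$. Then $s<t<2-s$, and $q=(s,0)-\frac{s^2}2(\cos\psi,\sin\psi)$ for some $\psi$. The function $\sigma\mapsto\sigma^4/4-\|q-\sigma v\|^2$ vanishes at $s$ and is negative just afterward. Its derivative at $s$ is $s^2(s-\cos\psi)$, so $s\le\cos\psi$. The map $(s,\psi)\mapsto q$ has Jacobian $\frac{s^2}2(\cos\psi-s)$ in absolute value. Therefore

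$$G\le\int_{-\pi/2}^{\pi/2}\int_0^{\cos\psi}(2-2s)\,\frac{s^2}2(\cos\psi-s)\,ds\,d\psi=\frac\pi{32}-\frac4{75}.\qquad∎$$

**Remark 3.4:** Motion has three effects. It shifts the disc, trims its front, and adds a wake. Only the wake can enlarge the reachable area. Below $d_c$, we will show that trimming costs more than the wake gains, however the vehicles are arranged.

## IV. LOWER BOUNDS

We begin with two lemmas on equal discs. *Until the end of the proof of Lemma 4.2, lengths are measured in units of $R$.*

Consider $m$ closed discs $D^i$ of radius $r\in(h_*,1)$ with arbitrary centers $c^i$. Let $P_i$ be the Voronoi cell of $c^i$ in $Q$. If several centers coincide, we cut their common cell by a line through that center and give the parts to two of them. Cells without interior are regarded as empty.

Let $n_i$ be the number of sides of $P_i$, with $n_i=6$ for an empty cell. The exterior angles of a nonempty cell sum to $2\pi$, and those meeting at any one point average at least $\pi/3$. Hence $\sum_in_i\le6m$.

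Put $\alpha=\sqrt{4r^2-3}\in(0,1)$ and

$$\Psi(x)=\tfrac12\big[\alpha(1-x^2)-(r^2-x^2)_+\big],\qquad M(h)=\int_{-\pi/2}^{\pi/2}\Psi_+(h\sec\psi)\,d\psi .$$

Since $r^2-\alpha=(1-\alpha)(3-\alpha)/4$, the function $\Psi$ is positive exactly on $(x_0,1)$, where $x_0^2=(3-\alpha)/4$. Set $M_*=M(h_*)$. The *deficit* of a cell $P$ with $n$ sides and disc $D$ is

$$\Delta=\alpha|P|+nM_*+\pi(r^2-\alpha)-|P\cap D|.$$

Suppose that the center $c$ of $D$ is interior to $P$. Let $h_j$ be its distance to the line containing side $j$. Let $x_j(\phi)\in(0,\infty]$ be its distance to that line along the direction $\phi$, and put $x(\phi)=\min_jx_j(\phi)$.

**Lemma 4.1:** The function $M$ increases on $(0,h_*]$ and is nonincreasing afterward. For $x_0<h<r$,

$$M'(h)=\frac{8(1-r^2)(3/4-h^2)}{\sqrt{r^2-h^2}+\alpha\sqrt{1-h^2}}. \tag{6}$$

If $c$ is interior to $P$, then

$$\Delta=\sum_j\big(M_*-M(h_j)\big)+\int_0^{2\pi}\Big[\sum_j\Psi_+(x_j)-\Psi(x)\Big]d\phi, \tag{7}$$

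where the summands $M_*-M(h_j)$ and the integrand are nonnegative. Otherwise $\Delta\ge M_*$. Moreover, with $D^0$ the disc of radius $r$ about the origin,

$$\Big|Q\setminus\bigcup_iD^i\Big|\ge m|H\setminus D^0|+\sum_i\Delta_i. \tag{8}$$

*Proof:* For $x_0\le h\le1$, $M(h)$ is $\alpha$ times the area of the segment cut from the unit disc by a line at distance $h$, minus the corresponding area for radius $r$. Thus

$$M'(h)=2\sqrt{(r^2-h^2)_+}-2\alpha\sqrt{1-h^2}.$$

This gives (6) and the monotonicity on $[x_0,1]$. For $h\ge1$, $M$ vanishes. For $h\le x_0$, substitute $y=h\sec\psi$, so that

$$d\psi=\frac{h\,dy}{y\sqrt{y^2-h^2}}. \tag{9}$$

The range $y\in(x_0,1)$ is then fixed, and the weight increases with $h$.

If $c$ is interior to $P$, polar coordinates give

$$|P\cap D|-\alpha|P|=\int_0^{2\pi}\Psi(x)\,d\phi+\pi(r^2-\alpha),$$

which is equivalent to (7). If not, $P$ covers at most half of $D$. Then $|P\cap D|-\alpha|P|\le(1-\alpha)\pi/2\le\pi(r^2-\alpha)$, and so $\Delta\ge M_*$.

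By (7), the hexagon $H$ with the disc $D^0$ has zero deficit. Summing the definition of $\Delta_i$, and using $\sum|P_i|=m|H|$ and $\sum n_i\le6m$, gives $\sum\Delta_i\le m|H\cap D^0|-\sum|P_i\cap D^i|$. This is (8). ∎

For a side with $h_j\le r$, call $\{\phi:x_j\le r\}$ its *hidden arc*. The set $\{\phi:r<x_j<1\}$ consists of two arcs flanking the hidden arc, which we call the *margins* of the side.

**Lemma 4.2:** Let $r\ge0.9$, $\delta=1-r$, and $0<b\le\delta/4$. Let $I$ be a closed arc of directions. Let $X$ be the area of the part of the collar $\{c+se:\ e\in I,\ r-b<s\le r\}$ that lies in $Q$ and in no other disc.

1) If $c$ is interior to $P$, all $h_j\ge4/5$, and $I$ contains $k$ margins, then $\Delta+X\ge0.85\,k\,\delta b$.

2) If $|I|=2\arccos\kappa$ with $4/5\le\kappa<h_*$, then for every cell,

$$\Delta+X\ge\delta\min\{1.7\,b,\ 10(h_*-\kappa)^2\}.$$

*Proof:* 1) The cell contains the disc of radius $4/5$ about $c$. Hence every other center $c'$ satisfies $\|c-c'\|^2>2r^2$. If $x(\phi)>r$, the point $y$ at distance $r$ from $c$ in direction $\phi$ is interior to $P$, so $\|y-c'\|>r$. For $s\in[0,1]$,

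$$\|c+s(y-c)-c'\|^2=(1-s)\|c-c'\|^2+s\|y-c'\|^2-s(1-s)r^2>r^2 .$$

The whole radius $[c,y]$ therefore lies in $Q$ and in no other disc. Put $\omega=rb-b^2/2$, so that $0.88\,b\le\omega\le\delta/4$. We obtain

$$X\ge\omega\,|\{\phi\in I:x(\phi)>r\}|. \tag{10}$$

For every direction,

$$\sum_j\Psi_+(x_j)-\Psi(x)+\omega\mathbf 1_{\{x>r\}}\ \ge\sum_{j:\,r<x_j<1}\min\{\omega,\Psi(x_j)\}.$$

Indeed, $\Psi(x)$ cancels at most the term of one nearest side. If that side appears on the right, then $x>r$, and $\omega$ replaces its term.

On a margin, (9) gives $d\psi\ge\frac43dy$. Also $\alpha>0.489$, so $\Psi(1-u)\ge0.46\,u$ for $0\le u\le\delta$. By (7) and (10), each margin in $I$ contributes at least

$$\frac43\int_0^\delta\min(\omega,0.46\,u)\,du=\frac43\,\omega\Big(\delta-\frac{\omega}{0.92}\Big)\ge0.85\,\delta b .$$

2) Here $x_0<4/5$. On $[4/5,h_*]$ the denominator of (6) is at most $1.2$, so $M'(h)\ge20\,\delta(h_*-h)$. Thus $M_*-M(h)\ge10\,\delta(h_*-\kappa)^2$ for all $h\le\kappa$. By Lemma 4.1, we may assume that $c$ is interior to $P$ and that all $h_j>\kappa$.

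A hidden arc together with its two margins then has length $2\arccos h_j<|I|$. If the hidden arc meets $I$, one of its margins therefore lies in $I$. If this happens for two sides, part 1) applies with $k\ge2$.

If it happens for exactly one side, then $\{\phi\in I:x>r\}$ is at least as long as the two margins of that side, and so has length at least $\frac83\delta$. If it happens for no side, this set is all of $I$, and $|I|>\pi/3>\frac83\delta$. In both cases (10) gives $X\ge1.7\,\delta b$. ∎

We return to the original units. Fix a configuration $g$. For each response time $t$, consider the discs $D^i=c_t(g_i)+D_t$, and define the *loss* $z_i(t)\ge0$ as follows.

- If $r(t)\le h_*R$, then $z_i(t)=|D^i\setminus K_t(g_i)|$.
- If $h_*R<r(t)<R$, then $z_i(t)$ is the deficit $\Delta_i$, in the original units of area, plus the area of the part of $D^i\setminus K_t(g_i)$ that lies in $Q$ and in no other disc.
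- If $r(t)\ge R$, then $z_i(t)=0$.

Put $Z_i=\int_0^\infty z_i(t)\,dt$.

**Theorem 4.3:** For every $m$, every $d$, and every configuration,

$$W(g)\ge W_{\rm hex}(d)+\frac dm\sum_{i=1}^m\big(Z_i-G\|v_i\|^5\big). \tag{11}$$

*Proof:* For every $t$,

$$\Big|Q\setminus\bigcup_iK_t(g_i)\Big|\ge m|H\setminus D_t|+\sum_iz_i(t).$$

In the first range this is the union bound. In the second it follows from (8), since the additional areas are disjoint and are covered by no trimmed disc. In the third, the right side is zero.

Now $A\,W(g)=\int_0^\infty|Q\setminus\bigcup_i\mathcal R_t(g_i)|\,dt$. Apply Lemma 3.2 and (4). ∎

The loss of a vehicle can be bounded in terms of its own speed, regardless of what the others do.

**Lemma 4.4:** Let $\nu=\|v_i\|$.

1) If $\nu\ge2000\,\varepsilon$, then $Z_i\ge0.048\,\nu^5$.

2) If $\varepsilon\le10^{-5}$ and $\nu_*<\nu\le2000\,\varepsilon$, then $Z_i\ge0.003\,(\nu-\nu_*)^4$.

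*Proof:* We may assume $\nu>0$. In both cases $\varepsilon\le1/2000$, so $R\ge0.4995$. Write $\delta=R-r(t)$. For $0<\delta\le0.045$, we have $\delta\le R/10$ and $0.95\le r'\le1$ on $[t,T]$. Consequently

$$(1-t)_+\le\varepsilon+\delta/0.95,\qquad dt\ge|d\delta|. \tag{12}$$

Center the arc $I$ of Lemma 4.2 on the direction of $v_i$. On this arc $v_i\cdot e\ge\kappa\nu$, so the collar lies outside $K_t(g_i)$ if $b\le b_t(\kappa\nu)$. Thus, for $4/5\le\kappa<h_*$ and $0<b\le\min\{\delta/4,\,b_t(\kappa\nu)\}$,

$$z_i(t)\ge\delta\min\{1.7\,b,\ 10R(h_*-\kappa)^2\}. \tag{13}$$

*Part 1), $\nu\le0.15$.* Take $\kappa=4/5$, $b=\nu^2/10$, and $0.06\,\nu\le\delta\le0.3\,\nu$. By (12), $(1-t)_+\le\nu/3$, so $b_t(\kappa\nu)\ge\frac12(7\nu/15)^2\ge b$. Also $b\le\delta/4$, and the first term in the minimum is the smaller. Hence

$$Z_i\ge0.17\,\nu^2\int_{0.06\nu}^{0.3\nu}\delta\,d\delta=0.007344\,\nu^4\ge0.048\,\nu^5 .$$

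*Part 1), $\nu\ge0.15$.* For $t\le0.93$ we have $r(t)\le h_*R$. If also $t\ge1-\nu$, then $D^i\setminus K_t(g_i)$ contains a circular segment of height $b=\frac12(t+\nu-1)^2\le r(t)$. That segment contains a half-ellipse with semi-axes $b$ and $\sqrt{r(t)b}$, of area $\frac\pi8t(t+\nu-1)^3$. Therefore

$$Z_i\ge\frac\pi8\int_{1-\nu}^{0.93}t(t+\nu-1)^3dt=\frac\pi{160}(\nu-0.07)^4(4.72-\nu).$$

The logarithm of the ratio of this expression to $\nu^5$ is concave in $\log\nu$. The ratio exceeds $0.0483$ at $\nu=0.15$ and $0.054$ at $\nu=1$, which proves the claim.

*Part 2).* Put $\xi=\nu-\nu_*\le0.02$. Take $\kappa=h_*-\xi/(20\nu)$, $b=\xi^2/8$, and $\xi/10\le\delta\le\xi/5$. Then $\kappa\nu\ge\varepsilon+0.8\,\xi$, while $(1-t)_+\le\varepsilon+\xi/4$. Thus $b_t(\kappa\nu)\ge b$. Again $b\le\delta/4$, and since $\nu\le0.02$, the first term in (13) is the smaller. Integration gives $Z_i\ge\frac{1.7}8\cdot0.015\,\xi^4\ge0.003\,\xi^4$. ∎

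We finish the section with a bound for territorial policies.

**Theorem 4.5:** For every $m$ and $d$, $W_{\rm ter}(m,d)\ge W_{\rm hex}(d)$.

*Proof:* Integrate Lemma 3.1 for vehicle $i$ over $s\in[0,\tau]$ and $q\in V_i$. The derivative term contributes at least $-\int_{V_i}\|q-p_i(0)\|\,dq$, which disappears in the long-run average. At each time, the remaining terms sum to at least $A$ times the cost of a team resting at the current positions. By (11), that cost is at least $W_{\rm hex}(d)$. ∎

## V. ALGORITHMS AND UPPER BOUNDS

Let $\Lambda$ be the triangular lattice whose Voronoi cell is $H$. Its shortest vectors have length $\sqrt3R$. Both policies below start with a vehicle at each lattice point whose cell is contained in $Q$. There are at most $m$ such points, and spare vehicles rest anywhere.

### The Hexagonal Stationing (HS) Policy

The lattice vehicles stay at rest, and each serves its own Voronoi cell. This is the lattice version of the stationing policy of [2].

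**Theorem 5.1:** For fixed $d$, the HS policy is territorial and costs $W_{\rm hex}(d)+O(m^{-1/2})$.

*Proof:* Outside a boundary strip of area $O(\sqrt m)$, the territories are translates of $H$. Inside the strip the wait is bounded. ∎

### The Hexagonal Flocking (HF) Policy

Let $d>d_c$, so that $T<1$, and define the positive speed

$$\nu_0=\min\Big\{\sqrt{1-T^2/4}-h_*T,\ \ T/3\Big\}. \tag{14}$$

All lattice vehicles move with the same velocity $v$, which has length $\nu_0$ and is parallel to a shortest vector of $\Lambda$. After covering the distance $\ell=m^{1/6}$, they reverse their velocity together, which takes time $2\nu_0$. They then return, reverse again, and repeat. Each target is assigned to the vehicle that can reach it first.

**Theorem 5.2:** For fixed $d>d_c$,

$$W_{\rm HF}\le W_{\rm hex}(d)-G\,d\,\nu_0^5+O(m^{-1/6}).$$

*Proof:* First consider the infinite lattice moving with velocity $v$, and ignore the speed limit. Each vehicle then reaches $B_t\cup N_t$ within time $t$.

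The discs $B_t$ are centered on a translate of $\Lambda$. For $t\le T$ they leave the area $|H\setminus D_t|$ uncovered per cell, and at $t=T$ they cover the plane. By (5), the wakes are empty for $t\ge2\nu_0$. For smaller $t$, the set $B_t\cup N_t$ lies in the same vehicle's disc $B_{2\nu_0}$. These discs are pairwise disjoint, since $2\nu_0^2<h_*R$. By (4), the mean wait is exactly $W_{\rm hex}(d)-Gd\nu_0^5$.

We now check that the fastest responses respect the speed limit. Let $t\in(0,T]$ be the wait for a point $q$. Then $q=p+tv+\frac{t^2}2e$ for some vehicle position $p$ and unit vector $e$, and the response uses the constant acceleration $e$. By minimality of $t$, the point $q$ is not interior to the disc $B_t$ of the next vehicle in the same row. Hence $\frac{t^2}2\,e\cdot v\le h_*R\nu_0$. Since $R=T^2/2$,

$$\|v+te\|^2\le\nu_0^2+t^2+2\nu_0\min\{t,\ h_*T^2/t\}.$$

The right side increases with $t$, because $\nu_0<\sqrt{h_*}\,T$. At $t=T$ it equals $(\nu_0+h_*T)^2+T^2/4$, which is at most $1$ by (14). The speed along the response is convex in time, so it never exceeds $1$.

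Finally, while the finite team cruises, the wait is no larger than in the infinite lattice, except in a boundary strip of area $O(\ell\sqrt m)$. At all times the wait is $O(\ell)$ in that strip and $O(1)$ elsewhere. Reversals occupy a fraction $O(1/\ell)$ of the time. The total error is $O(\ell^2/\sqrt m+1/\ell)=O(m^{-1/6})$. ∎

## VI. THE PHASE TRANSITION

We measure the motion of a team by $S_\pi$, the long-run average of $\frac1m\sum_i\|v_i\|^5$. A sequence of policies is *asymptotically optimal* if its costs tend to $w(d)$ as $m\to\infty$.

**Theorem 6.1:** For every $d>0$, $\lim_{m\to\infty}W_{\rm ter}(m,d)=W_{\rm hex}(d)$. This limit equals $w(d)$ if and only if

$$d\le d_c=\frac8{3\sqrt3}.$$

More precisely, the following hold.

1) If $d\le d_c$, then for every $m$ and every policy,

$$W_\pi\ge W_{\rm hex}(d)+0.003\,d\,S_\pi .$$

In particular, $S_\pi\to0$ along every asymptotically optimal sequence.

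2) If $d>d_c$, then $w(d)\le W_{\rm hex}(d)-Gd\nu_0^5$. Every asymptotically optimal sequence satisfies $\liminf S_\pi\ge\nu_0^5>0$.

*Proof:* The territorial limit follows from Theorems 4.5 and 5.1.

If $d\le d_c$, then $\varepsilon=0$, so part 1) of Lemma 4.4 applies at every speed. Since $G<0.045$, averaging (11) over time gives the stated inequality. The HS policy then shows that $w(d)=W_{\rm hex}(d)$.

If $d>d_c$, the bound on $w(d)$ follows from Theorem 5.2. Dropping $Z_i$ from (11) gives $Gd\,S_\pi\ge W_{\rm hex}(d)-W_\pi$, which proves the last assertion. ∎

Thus, for general bounds $v_{\max}$ and $u_{\max}$, the critical number of vehicles per unit area is $\frac{8}{3\sqrt3}\,u_{\max}^2/v_{\max}^4$. We next determine how the gregarious phase begins.

**Theorem 6.2:** As $d\downarrow d_c$,

$$W_{\rm hex}(d)-w(d)=G\,d\,\nu_*^5+O(\varepsilon^{16/3})\ \sim\ G\,d_c\Big(\frac{3(d-d_c)}{16}\Big)^5 .$$

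*Proof:* Expanding (14) gives $\nu_0=\nu_*+O(\varepsilon^2)$. By Theorem 5.2, the gain is at least $Gd\nu_*^5-O(\varepsilon^6)$.

For the converse, we claim that every vehicle satisfies

$$Y_i:=Z_i-G\|v_i\|^5+G\nu_*^5\ \ge\ -C\varepsilon^{16/3}, \tag{15}$$

with an absolute constant $C$. If $\|v_i\|\le\nu_*$, this is immediate. If $\|v_i\|\ge2000\,\varepsilon$, then $Y_i\ge G\nu_*^5$ by Lemma 4.4. In the remaining case put $\xi=\|v_i\|-\nu_*$. Lemma 4.4 gives $Y_i\ge0.003\,\xi^4-C'\varepsilon^4\xi$, and minimizing over $\xi$ proves (15). Substitution in (11) completes the proof. ∎

The HF policy attains this gain to leading order. Our last theorem shows that its local structure is necessary. Given $\eta>0$, say that vehicle $i$ is *$\eta$-flocking* if the following three conditions hold.

(a) Its speed differs from $\nu_*$ by at most $\eta\nu_*$.

(b) Its six nearest neighbors lie within distance $\eta$ of the respective vertices of a regular hexagon. This hexagon has center $p_i$, circumradius $\sqrt3R$, and one vertex in the direction of $v_i$.

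(c) Each of these neighbors satisfies $\|v_j-v_i\|\le\eta\nu_*$.

**Theorem 6.3:** For every $\eta>0$ there is a $\zeta>0$ with the following property. Suppose that $0<\varepsilon\le\zeta$, $m\ge1/\zeta$, and $W_\pi\le w(d)+\zeta\varepsilon^5$. Then the long-run average fraction of vehicles that are not $\eta$-flocking is at most $\eta$.

*Proof:* Suppose that the claim fails along a sequence with $\zeta\to0$. By (11), (15), and Theorem 6.2, every configuration has $W(g)\ge w(d)-O(\varepsilon^{16/3})$. Markov's inequality in time therefore gives configurations with $W(g)\le w(d)+o(\varepsilon^5)$ in which at least $\eta m/2$ vehicles are not $\eta$-flocking. We show that only $o(m)$ vehicles can fail. All estimates below are uniform over the vehicles retained.

*Step 1: Speeds.* By (11), the mean of the $Y_i$ is at most $o(\varepsilon^5)$. In view of (15), all but $o(m)$ vehicles have $Y_i=o(\varepsilon^5)$. For these vehicles:

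- Part 1) of Lemma 4.4 gives $\|v_i\|<2000\,\varepsilon$, and hence $Z_i=O(\varepsilon^5)$.
- Part 2) then gives $\|v_i\|\le\nu_*+O(\varepsilon^{5/4})$.
- The inequality $Z_i\ge0$ gives $\|v_i\|\ge\nu_*-o(\varepsilon)$.

Thus they satisfy (a), and $Z_i=o(\varepsilon^5)$.

Fix $\beta=\min(\eta/10,1/100)$. By averaging, choose response times $t_1\in[0.96,0.965]$, $t_2\in[0.97,0.975]$, and $t_3$ with $R-r(t_3)\in[\beta\varepsilon/4,\beta\varepsilon/2]$, such that the mean of $z_i(t_k)$ over these vehicles is $o(\varepsilon^4)$ for each $k$. After discarding a further $o(m)$ vehicles, we have $z_i(t_k)\le\varepsilon^4$ for $k=1,2,3$. Call the remaining vehicles *regular*.

*Step 2: Positions.* At $t_1$ and $t_2$, the ratio $r/R$ lies in $[0.92,0.96]$. In this range, (6) shows that the maximum of $M$ is uniformly nondegenerate. By Lemma 4.1, the center of a regular vehicle is interior to its cell, and every side is at distance $h_*R+O(\varepsilon^2)$ from it.

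In units of $R$, the arcs $\{x_j<1\}$ therefore have length $\pi/3+o(1)$. An overlap of two such arcs, or a gap between consecutive ones, contributes at least a positive constant to the integral in (7) if its length is bounded below. All overlaps and gaps thus have length $o(1)$. Consequently the cell has six sides and converges to a regular hexagon.

In particular, the center of a regular vehicle is at distance at least $\sqrt3R-o(1)$ from every other center. Its position is within $O(\varepsilon)$ of its center. Hence only $o(m)$ regular vehicles are within distance $10$ of $\partial Q$ or of a nonregular vehicle. Let $i$ be any other regular vehicle.

Every vehicle has $\|c_t-p\|\le1$, so the six sides of the cell of $i$ are bisectors with regular vehicles. Their positions form, up to $o(1)$, a regular hexagon of circumradius $\sqrt3R$ about $p_i$. By the separation just proved, every other vehicle is at distance at least $3R-o(1)$ from $p_i$. These six are therefore the nearest neighbors of $i$, and they are the same at $t_1$ and $t_2$. The same reasoning applies to each of the six.

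*Step 3: Velocities.* Let $j,k$ be adjacent vehicles in this group of seven. At both $t=t_1$ and $t=t_2$,

$$\|p_j-p_k+t(v_j-v_k)\|=\sqrt3R+O(\varepsilon^2).$$

Subtracting the squares gives $(p_j-p_k)\cdot(v_j-v_k)=O(\varepsilon^2)$.

Divide the velocities by $\nu_*$ and pass to any convergent subsequence. We obtain a regular hexagon with center $y_0=0$ and vertices $y_1,\dots,y_6$, together with unit vectors $\hat v_0,\dots,\hat v_6$. On all twelve edges, $(y_j-y_k)\cdot(\hat v_j-\hat v_k)=0$. Triangles are infinitesimally rigid, so $\hat v_j=\hat v_0+\lambda y_j^\perp$ for a single number $\lambda$. Opposite vertices give $\|\hat v_0\pm\lambda y_j^\perp\|=\|\hat v_0\|$, which forces $\lambda=0$. This proves (c).

*Step 4: Heading.* Suppose that $v_i$ makes an angle of at least $4\beta$ with the direction of each of its six neighbors. By Step 2, the cell at $t_3$ also converges to a regular hexagon. Since $r(t_3)/R\to1$, its margins converge to the corner directions. Some margin therefore lies in the arc $I$ of half-length $\pi/6-3\beta$ centered on $v_i$.

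On this arc, $v_i\cdot e\ge(1+\beta)\varepsilon$ for small $\varepsilon$. By (12), $1-t_3\le(1+0.53\,\beta)\varepsilon$. Hence the collar of depth $b=\beta^2\varepsilon^2/10$ over $I$ lies outside $K_{t_3}(g_i)$. Part 1) of Lemma 4.2 gives

$$z_i(t_3)\ge0.85\cdot\frac{\beta\varepsilon}4\cdot\frac{\beta^2\varepsilon^2}{10}.$$

This contradicts $z_i(t_3)\le\varepsilon^4$. Thus $v_i$ points to within $4\beta$ of a neighbor, and (b) follows. ∎

**Remark 6.4:** The estimates explain the location of the transition. At a small speed $\nu$, the wake gains order $\nu^5$. For $d\le d_c$, trimming loses at least order $\nu^4$. For $d>d_c$, a resting vehicle reaches its whole territory below top speed, so a lattice moving slowly enough loses nothing. The flock then speeds up until the speed limit binds at the corners of its cells. Heading between two corners allows the largest such speed.

## VII. CONCLUSIONS

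For vehicles with bounded speed and acceleration that are able to stop, the transition proposed in [1], [2] is a property of the optimal policy. In the large-team limit on a square, fixed territories are optimal exactly up to $d_c=8/(3\sqrt3)$. Just beyond that density, efficiency alone forces the team to form a flock, whose speed grows linearly from zero.

Several questions remain open. We have proved that motion is necessary at every $d>d_c$, but we have identified the optimal cost and formation in that phase only as $d\downarrow d_c$. The alignment in Theorem 6.3 is local. We have not determined the optimal policy for constant-speed Dubins vehicles, for which resting is not an option. It would also be useful to find local control laws that take a team through the transition as its density changes.
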